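\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\pfbox}{\hfill\mbox{$\Box$}}
\newcommand{\Tw}{\bm{T}_{w}}
\newcommand{\Tr}{\bm{T}_{r}}
\newcommand{\pn}[1]{\|#1\|_{\mathcal P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fint}{\frac{1}{2\pi}\int_{-\infty}^{\infty}}
\DeclareMathOperator{\Trace}{Trace}

\begin{document}
\title{\bf A Short Proof of the Main Results of Multi-Objective Complementary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-objective complementary control, due to Xu, Chen, Tan and Zhou, joins a tracking controller $\bm C$ and a robust controller $\bm K$ through a residual-driven operator $\bm Q$. Suppose that the plant is finite-dimensional, linear, time-invariant and exactly modeled, that each controller stabilizes it, and that the observer gains are stabilizing. Then the closed loop is stable, responds to references as it would under $\bm C$ alone, and responds to disturbances as it would under $\bm K$ alone. This paper proves that result by writing down one solution of the controller equations and invoking uniqueness. Both block similarity transformations of the original proof disappear, and no coprime factorization or linear fractional transformation takes their place. The performance theorems for bounded power signals then follow by expanding squares, including the exact worst-case cost at any level $\gamma$ above the $\mathcal H_\infty$ norm achieved by $\bm K$.
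\end{abstract}

\section{Introduction}
A feedback system is commonly asked both to follow a reference and to withstand disturbances, and a controller that sees only the tracking error cannot shape these two responses separately. Two-degree-of-freedom (2DoF) controllers remove this restriction. The idea appears in the conditional feedback of Lang and Ham \cite{lang}, and its algebraic theory is developed in \cite{youla,vidyasagar}. The generalized internal model control (GIMC) of Zhou and Ren \cite{zhouren} implements it by driving a Youla parameter $\bm Q$ with a residual that vanishes in nominal operation. Recent 2DoF architectures built on coprime factors include \cite{zhao,disciascio}.

It is also classical that $\bm Q$ can be chosen to turn one stabilizing controller into another. Niemann, Stoustrup and Abrahamsen \cite{niemann} do this with coprime factorizations in order to switch between controllers. Another route inverts a linear fractional transformation; see \cite[Chapter 12]{zdg} for an observer-based nominal controller and \cite[Section II-A]{mirkin} for a general one.

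This paper concerns the multi-objective complementary control (MOCC) of Xu, Chen, Tan and Zhou \cite{xu}. For arbitrary stabilizing controllers $\bm C$ and $\bm K$, they give an explicit state-space $\bm Q$, show that the resulting loop decouples the reference from the disturbance, and evaluate its performance for bounded power signals. Their proof has three computations: a $5\times5$ block similarity transformation of the controller, a $6\times6$ block similarity transformation of the closed loop, and a completion of squares for products of transfer matrices under a trace. Here the first is replaced by a single substitution, the second is shown to be unnecessary, and the third is reduced to one relation between two signals. The whole chain is proved, namely Proposition 1, Lemma 1 and Theorems 1 and 2 of \cite{xu}, with the same numbering and no added hypothesis. One feedthrough entry has to be corrected (Remark \ref{rem:feedthrough}). The proofs rely on no result of \cite{xu} and on no controller parameterization theorem.

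The ingredients have precedents. The relation between states that we substitute is recorded in \cite[Remark 2]{xu}, where it interprets a result already proved. The point made here is that this relation, together with uniqueness of solutions, is itself a proof, and that decoupling then costs no further computation. The stability argument is the usual triangular one, as in \cite{xu}. The vanishing of the nominal residual is the principle of GIMC. Expansion about the worst disturbance is a standard device of $\mathcal H_\infty$ theory \cite{zdg}.

Section \ref{sec:motivation} explains the idea. Section \ref{sec:tcs} treats the two-controller structure, and Section \ref{sec:mocc} proves decoupling and the performance theorems. An example is given in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\emph{Notations:} Systems and their transfer matrices are printed in bold. A prime denotes transposition, and $\bm F^*(s)=\bm F(-s)'$. The space $\mathcal{RL}_\infty$ consists of the proper real rational matrices without imaginary poles, and $\|\bm F\|_\infty$ is the supremum over $\omega$ of the largest singular value of $\bm F(j\omega)$. A square matrix is stable if all its eigenvalues have negative real parts. The column obtained by stacking $a$ and $b$ is written $(a,b)$. Responses are taken from zero initial state unless stability is being discussed.

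\section{Motivation}\label{sec:motivation}
This section is explanatory and is not used in the proofs. Take left coprime factorizations $\bm{\tilde M}^{-1}\bm{\tilde N}$ of the plant and $\bm{\tilde V}^{-1}\bm{\tilde U}$ of $\bm C$. With positive feedback and zero reference, the GIMC law is
\begin{align*}
\bm{\tilde V}u=\bm{\tilde U}y+\bm Qf,\qquad f=\bm{\tilde N}u-\bm{\tilde M}y .
\end{align*}
Requiring $u=\bm Ky$ gives $\bm Q=(\bm{\tilde V}\bm K-\bm{\tilde U})(\bm{\tilde N}\bm K-\bm{\tilde M})^{-1}$. The formula is short, but the results of \cite{xu} concern a specific realization. To reach it along this route one must still realize the four factors, form the inverse and the products, and remove the redundant states.

It is easier to ask what $\bm Q$ has to do. Its output must be the output of $\bm K$ minus that of the nominal branch. To form this difference it needs the state $x_c$ of the nominal branch, the state $x_k$ of $\bm K$, and the measurement $y$. It receives only the residual $f=C_2\hat x-y$ of an observer, but it can recover $y$ if it also knows the observer state $\hat x$. So the state of $\bm Q$ ought to be $(x_c,\hat x,x_k)$. Since a linear differential equation has only one solution from a given initial state, it is enough to check that this candidate satisfies the equations.

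\section{Two-Controller Structure}\label{sec:tcs}
The plant, with control $u$, measurement $y$, disturbance $w$, reference $r$ and performance output $z$, is
\begin{align}\label{plant}
\left\{\begin{array}{l}
\dot x=Ax+B_1w+B_2u\\
z=C_1(C_2x-r)+D_{12}u\\
y=C_2x+D_{21}w.
\end{array}\right.
\end{align}
The two controllers are
\begin{align}
\bm C&:\left\{\begin{array}{l}
\dot x_c=A_cx_c+B_c(y-r)\\
u=C_cx_c+D_c(y-r),
\end{array}\right.\label{C}\\
\bm K&:\left\{\begin{array}{l}
\dot x_k=A_kx_k+B_ky\\
u=C_kx_k+D_ky.
\end{array}\right.\label{K}
\end{align}
The following hypotheses are those of \cite{xu}.

\begin{assumption}\label{ass}
Each controller stabilizes the plant, that is,
\begin{align*}
\mathcal A_i=\begin{bmatrix}A+B_2D_iC_2&B_2C_i\\ B_iC_2&A_i\end{bmatrix}
\end{align*}
is stable for $i=c,k$. The gains $L$ and $L_c$ make $A+LC_2$ and $A_c+L_cC_c$ stable.
\end{assumption}

The composite tracking controller of \cite{xu} is
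\begin{subequations}\label{KCQ}
\begin{align}
\dot x_c&=(A_c+L_cC_c)x_c-L_cu\notag\\
&\qquad+(B_c+L_cD_c)(y-r),\label{KCQ:c}\\
\dot{\hat x}&=A\hat x+B_2u+Lf,\quad f=C_2\hat x-y,\label{KCQ:o}\\
\dot x_q&=A_qx_q+B_qf,\quad u_q=C_qx_q+D_qf,\label{KCQ:q}\\
u&=C_cx_c+D_c(y-r)+u_q.\label{KCQ:u}
\end{align}
\end{subequations}
The operator $\bm Q$ is \eqref{KCQ:q}, with $D_q=D_c-D_k$ and
\begin{align}\label{Q}
A_q&=\begin{bmatrix}
A_c+L_cC_c&(B_c+L_cD_q)C_2&-L_cC_k\\
0&A+B_2D_kC_2&B_2C_k\\
0&B_kC_2&A_k\end{bmatrix},\notag\\
B_q&=\begin{bmatrix}-B_c-L_cD_q\\ L-B_2D_k\\ -B_k\end{bmatrix},\notag\\
C_q&=\begin{bmatrix}-C_c&-D_qC_2&C_k\end{bmatrix}.
\end{align}
Equation \eqref{KCQ:u} gives $u$ explicitly in terms of the states and the inputs $y,r$. Hence \eqref{KCQ} has exactly one solution for given inputs and initial state. For $r=0$, its map from $y$ to $u$ is denoted by $\bm{K_{CQ}}$.

\begin{proposition}\label{prop}
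Under Assumption \ref{ass}, $\bm{K_{CQ}}(s)=\bm K(s)$, the matrix $A_q$ is stable, and the controller \eqref{KCQ} internally stabilizes the plant \eqref{plant}.
\end{proposition}

\begin{IEEEproof}
Let $r=0$ and let $y$ be any input. Define $x_k$ and $u$ as the response of $\bm K$ to $y$. With this $u$, define $x_c$, $\hat x$ and $f$ by \eqref{KCQ:c} and \eqref{KCQ:o}, and put
\begin{align*}
x_q:=(x_c,\hat x,x_k).
\end{align*}
Since $C_2\hat x-f=y$ and $C_kx_k+D_ky=u$, the rows of \eqref{Q} give
\begin{align*}
A_qx_q+B_qf&=\begin{bmatrix}
(A_c+L_cC_c)x_c-L_cu+(B_c+L_cD_c)y\\
A\hat x+B_2u+Lf\\
A_kx_k+B_ky\end{bmatrix},\\
C_qx_q+D_qf&=u-C_cx_c-D_cy.
\end{align*}
The first right-hand side is $\dot x_q$, and the second equation is \eqref{KCQ:u}. These signals therefore solve \eqref{KCQ} from zero initial state. By uniqueness, the output of \eqref{KCQ} is $u=\bm Ky$.

The matrix $A_q$ is block triangular with the stable diagonal blocks $A_c+L_cC_c$ and $\mathcal A_k$. Finally, connect \eqref{KCQ} to the plant with $w=0$ and any $r$. With the observer error $e=\hat x-x$ we have $f=C_2e$, and substituting \eqref{KCQ:u} for $u$ gives
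\begin{align}\label{cascade}
\dot e&=(A+LC_2)e,\notag\\
\dot x_q&=A_qx_q+B_qC_2e,\quad u_q=C_qx_q+D_qC_2e,\notag\\
\begin{bmatrix}\dot x\\ \dot x_c\end{bmatrix}
&=\mathcal A_c\begin{bmatrix}x\\ x_c\end{bmatrix}
-\begin{bmatrix}B_2D_c\\ B_c\end{bmatrix}r
+\begin{bmatrix}B_2\\ -L_c\end{bmatrix}u_q.
\end{align}
This is a cascade of three stable systems, so it is stable.
\end{IEEEproof}

\begin{remark}
The two special structures of \cite[Propositions 2 and 3]{xu} need no new argument. For a static $\bm C$, delete $x_c$ throughout. For a shared observer, replace \eqref{KCQ:c} and \eqref{KCQ:u} by $u=F\hat x+u_q$, with $A+B_2F$ stable. In that case $A_q=\mathcal A_k$, $B_q$ loses its first block, $C_q=[\,D_kC_2-F\;\;\,C_k\,]$ and $D_q=-D_k$. The candidate $x_q=(\hat x,x_k)$ gives $u_q=u-F\hat x$, as required, and the last stage of \eqref{cascade} becomes $\dot x=(A+B_2F)x+B_2(Fe+u_q)$. \pfbox
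\end{remark}

\section{Multi-Objective Complementary Control}\label{sec:mocc}
Let $\Tw$ be the map from $w$ to $z$ when the plant is controlled by $\bm K$ alone and $r=0$. Let $\Tr$ be the map from $r$ to $z$ when it is controlled by $\bm C$ alone and $w=0$. These are called $\bm{T_{z_1w}}$ and $\bm{T_{z_2r}}$ in \cite{xu}. By \eqref{plant}--\eqref{K}, they have the stable realizations
\begin{align*}
\Tw&=\left[\begin{array}{cc|c}
A+B_2D_kC_2&B_2C_k&B_1+B_2D_kD_{21}\\
B_kC_2&A_k&B_kD_{21}\\ \hline
(C_1+D_{12}D_k)C_2&D_{12}C_k&D_{12}D_kD_{21}
\end{array}\right],\\
\Tr&=\left[\begin{array}{cc|c}
A+B_2D_cC_2&B_2C_c&-B_2D_c\\
B_cC_2&A_c&-B_c\\ \hline
(C_1+D_{12}D_c)C_2&D_{12}C_c&-C_1-D_{12}D_c
\end{array}\right].
\end{align*}

\begin{lemma}[Decoupling]\label{lem}
Under Assumption \ref{ass}, the closed loop formed by \eqref{plant} and \eqref{KCQ} satisfies
\begin{align}\label{decouple}
z=\Tw w+\Tr r.
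\end{align}
\end{lemma}

\begin{IEEEproof}
If $r=0$, then $u=\bm Ky$ by Proposition \ref{prop}, so $z=\Tw w$. If $w=0$, then $e$, $x_q$ and $u_q$ stay at zero in \eqref{cascade}. What remains is the loop with $\bm C$ alone, so $z=\Tr r$. Add the two responses.
\end{IEEEproof}

\begin{remark}\label{rem:feedthrough}
In \cite[Lemma 1]{xu} the feedthrough entry of $\Tw$ is printed as $0$. The path $w\to y\to u\to z$ shows that it is $D_{12}D_kD_{21}$. The two agree when $D_k=0$, as for the central $\mathcal H_\infty$ controller used there. \pfbox
\end{remark}

\begin{remark}
Let $u_r$ and $y_r$ be the responses to $r$ of the undisturbed loop with $\bm C$. We have shown that \eqref{KCQ} maps $(y_r,r)$ to $u_r$ and $(y-y_r,0)$ to $\bm K(y-y_r)$. Hence $u=u_r+\bm K(y-y_r)$ for every $y$. As an input-output map, MOCC is thus a conditional feedback law \cite{lang} whose reference model is the nominal loop. \pfbox
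\end{remark}

\subsection{Bounded power signals}
We recall the setting of \cite{zgbd}, which is also that of \cite{xu}. Signals are bounded measurable functions on $\mathbb R$, and those given only for $t\ge0$ are extended by zero. When the limit exists, set
\begin{align*}
R_{ab}(\tau)=\lim_{T\to\infty}\frac1T\int_0^Ta(t+\tau)b(t)'\,{\rm d}t .
\end{align*}

\begin{definition}[\cite{zgbd}]
A signal $v$ belongs to $\mathcal P$ if $R_{vv}$ exists and has a spectral density $\bm S_{vv}\ge0$, so that
\begin{align}\label{spectral}
R_{vv}(\tau)=\fint e^{j\omega\tau}\bm S_{vv}(j\omega)\,{\rm d}\omega .
\end{align}
To include sinusoids, $\bm S_{vv}\,{\rm d}\omega$ is read as a finite measure.
\end{definition}

If $(a,b)\in\mathcal P$, the cross density $\bm S_{ab}$ is the upper right block of its density. For signals of equal dimension, write $\ip ab=\Trace R_{ab}(0)$ and $\pn a^2=\ip aa$. Signals $a,b\in\mathcal P$ are \emph{orthogonal} if $R_{ab}\equiv0$; then $(a,b)\in\mathcal P$ and $\bm S_{ab}=0$. Decaying transients change no correlation, so neither the initial state of a stable system nor its input for $t<0$ matters below.

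A matrix $\bm F\in\mathcal{RL}_\infty$ acts by convolution with its two-sided impulse response $h$, which is an integrable function plus an impulse. For $v\in\mathcal P$, dominated convergence shows that $\bm Fv$ has autocorrelation $\iint h(\alpha)R_{vv}(\tau-\alpha+\beta)h(\beta)'\,{\rm d}\alpha\,{\rm d}\beta$. Inserting \eqref{spectral} gives the familiar rule that $\bm Fv\in\mathcal P$, with density $\bm F\bm S_{vv}\bm F^*$. Applied to $v=(a,b)\in\mathcal P$ and a block diagonal filter, it yields
\begin{align}\label{ip}
\ip{\bm Fa}{\bm Hb}=\fint\Trace[\bm F\bm S_{ab}\bm H^*]\,{\rm d}\omega
\end{align}
for $\bm F,\bm H\in\mathcal{RL}_\infty$. In particular,
\begin{align}\label{rules}
\ip{\bm Fa}{b}=\ip{a}{\bm F^*b},\qquad
\pn{\bm Fa}\le\|\bm F\|_\infty\pn a .
\end{align}

\subsection{Performance analysis}
In both theorems, $z$ is the output of the closed loop formed by \eqref{plant} and \eqref{KCQ}.

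\begin{theorem}[Orthogonal case]\label{thm:orth}
Let Assumption \ref{ass} hold, and let $w,r\in\mathcal P$ be orthogonal. With $z_1=\Tw w$ and $z_2=\Tr r$,
\begin{align*}
\pn z^2&=\pn{z_1}^2+\pn{z_2}^2,\\
\pn{z_1}^2&=\fint\Trace[\Tw\bm S_{ww}\Tw^*]\,{\rm d}\omega,\\
\pn{z_2}^2&=\fint\Trace[\Tr\bm S_{rr}\Tr^*]\,{\rm d}\omega .
\end{align*}
The first term involves only the controller $\bm K$, and the second only $\bm C$.
\end{theorem}

\begin{IEEEproof}
By \eqref{decouple}, $z=z_1+z_2$. Formula \eqref{ip} gives $\ip{z_1}{z_2}=0$ and the two integrals.
\end{IEEEproof}

For a fixed reference $r$ and a level $\gamma$, write
\begin{align*}
J(w)=\pn z^2-\gamma^2\pn w^2 .
\end{align*}

\begin{theorem}[Dependent case]\label{thm:dep}
Let Assumption \ref{ass} hold, and let $r\in\mathcal P$.

(i) Let $w=\bm Wr+w_1$, where $\bm W\in\mathcal{RL}_\infty$ and $w_1\in\mathcal P$ is orthogonal to $r$. Put $z_1=\Tw w_1$ and $\tilde z_2=(\Tw\bm W+\Tr)r$, whose powers are given by \eqref{ip}. Then, for every $\gamma$,
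\begin{align}
\pn z^2&=\pn{z_1}^2+\pn{\tilde z_2}^2,\label{split}\\
J(w)&=\pn{z_1}^2-\gamma^2\pn{w_1}^2\notag\\
&\qquad+\pn{\tilde z_2}^2-\gamma^2\pn{\bm Wr}^2.\label{splitJ}
\end{align}

(ii) Suppose that $\|\Tw\|_\infty<\gamma$, and define
\begin{align*}
\bm{\widetilde W}&=(\gamma^2I-\Tw^*\Tw)^{-1}\Tw^*\Tr,\\
\bm\Delta&=I-\gamma^{-2}\Tw\Tw^*,\\
J_\gamma&=\fint\Trace[\bm S_{rr}\Tr^*\bm\Delta^{-1}\Tr]\,{\rm d}\omega .
\end{align*}
Then
\begin{align}\label{worstW}
\sup_{\bm W\in\mathcal{RL}_\infty}
\big\{\pn{\tilde z_2}^2-\gamma^2\pn{\bm Wr}^2\big\}=J_\gamma,
\end{align}
with the supremum attained at $\bm W=\bm{\widetilde W}$, and
\begin{align}\label{worstw}
\sup_wJ(w)&=\sup_{w_1\in\mathcal P}\big\{\pn{z_1}^2-\gamma^2\pn{w_1}^2\big\}\notag\\
&\quad+\sup_{\bm W\in\mathcal{RL}_\infty}\big\{\pn{\tilde z_2}^2-\gamma^2\pn{\bm Wr}^2\big\}\notag\\
&=J_\gamma .
\end{align}
Here $w$ may range over the disturbances of part (i), or over all $w$ with $(w,r)\in\mathcal P$.
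\end{theorem}

\begin{IEEEproof}
(i) Expand the squares of $z=z_1+\tilde z_2$ and $w=w_1+\bm Wr$. Both cross terms vanish by \eqref{ip}, because $\bm S_{w_1r}=0$.

(ii) Both matrices being inverted are uniformly positive definite on the imaginary axis, so their inverses lie in $\mathcal{RL}_\infty$. Let $\bar w=\bm{\widetilde W}r$, and let $\bar z=\Tw\bar w+\Tr r$ be the corresponding output. The definition of $\bm{\widetilde W}$ says that
\begin{align}\label{stationary}
\gamma^2\bar w=\Tw^*\bar z .
\end{align}
Given $(w,r)\in\mathcal P$, write $w=\bar w+d$, so that $z=\bar z+\Tw d$. By \eqref{rules} and \eqref{stationary}, $\ip{\bar z}{\Tw d}=\gamma^2\ip{\bar w}{d}$. The cross terms in $J(w)$ therefore cancel, and
\begin{align}\label{expand}
J(w)=J(\bar w)+\pn{\Tw d}^2-\gamma^2\pn d^2\le J(\bar w).
\end{align}
Relation \eqref{stationary} also gives $\Tr r=\bar z-\Tw\bar w=\bm\Delta\bar z$ and
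\begin{align*}
J(\bar w)=\ip{\bar z}{\bar z-\Tw\bar w}
=\ip{\bm\Delta^{-1}\Tr r}{\Tr r}=J_\gamma,
\end{align*}
where the last step is \eqref{ip}. The expression in braces in \eqref{worstW} is $J(\bm Wr)$, and the maximizer $\bar w$ has this form. This proves \eqref{worstW} and $\sup_wJ(w)=J_\gamma$. The supremum over $w_1$ in \eqref{worstw} is $0$, by \eqref{rules} and the choice $w_1=0$.
\end{IEEEproof}

The last relation in \eqref{worstw} is stated in \cite{xu} as an inequality. The further hypothesis made there, that $w_1$ is orthogonal to $\bm Wr$, holds automatically.

\begin{remark}
The analysis in \cite{xu} also presupposes a joint density for $w$ and $r$; without one, $\pn z$ need not exist. The bound $J(w)\le J_\gamma$ nevertheless holds for every bounded $w$, if $J(w)$ is read as the upper limit of the averages over $[0,T]$. To see this, expand as in \eqref{expand} before letting $T\to\infty$. For each lag in the convolution, the averages of $\bar z'(\Tw d)$ and $(\Tw^*\bar z)'d$ differ only by a shift of the window, so their difference tends to zero by dominated convergence. The terms quadratic in $d$ contribute at most $o(1)$, by Parseval's theorem and the causality of $\Tw$. \pfbox
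\end{remark}

\section{Example}\label{sec:example}
Take the integrator $\dot x=w+u$ with $y=x$ and $z=x-r$. Let the controllers be static, with $D_c=-2$ and $D_k=-1$, and let $L=-3$. The controller \eqref{KCQ} is
\begin{align*}
\dot{\hat x}&=u-3f,& f&=\hat x-y,\\
\dot x_q&=-x_q-2f,& u&=-2(y-r)+x_q-f.
\end{align*}
For $r=0$ it is solved by $x_q=\hat x$ and $u=-y$, as in the proof of Proposition \ref{prop}. Lemma \ref{lem} gives
\begin{align*}
z=\frac{1}{s+1}\,w-\frac{s}{s+2}\,r,
\end{align*}
so $\|\Tw\|_\infty=1$. For $r=\sqrt2\sin t$ we have $\pn r=1$, $\pn{z_2}^2=1/5$ and $|\Tw(j)|^2=1/2$. Theorem \ref{thm:dep} gives, for every $\gamma>1$, the attained bound
\begin{align*}
\pn z^2\le\gamma^2\pn w^2+J_\gamma,\qquad
J_\gamma=\frac{2\gamma^2}{5(2\gamma^2-1)}.
\end{align*}

The constant $J_\gamma$ cannot be replaced by the nominal cost $\pn{z_2}^2$. In particular, the estimate $\pn z^2\le\|\Tw\|_\infty^2\pn w^2+\pn{z_2}^2$, which holds for orthogonal signals by Theorem \ref{thm:orth}, does not extend to dependent ones as asserted in \cite[Remark 9]{xu}. For $w=r/5$, the gain from $r$ to $z$ at $s=j$ is $-(1+5j)/10$, so the two sides of that estimate are $0.26$ and $0.24$. The theorems of \cite{xu} do not depend on this remark.

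\section{Conclusion}\label{sec:conclusion}
Under the hypotheses of \cite{xu}, the decoupling property of MOCC follows from two observations. Without a reference, $x_q=(x_c,\hat x,x_k)$ solves the controller equations and the controller acts as $\bm K$. Without a disturbance, $x_q=0$ solves them and it acts as $\bm C$. Superposition gives the closed loop, and for $\gamma>\|\Tw\|_\infty$ the relation $\gamma^2\bar w=\Tw^*\bar z$ gives both the worst disturbance and its cost.

\end{document}
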